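# Sparse additive regression under vertical contamination of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse additive regression when some responses are replaced by outliers whose frequency and distribution depend on the covariates. The outlier distributions are unknown but span a space of finite dimension $k$. The outlier probability is an arbitrary function of all $p$ covariates, bounded away from one. A bounded number of components are nonzero, they lie in a ball of $\mathcal B^t_{\kappa,q}$ with $\tau=t-1/\kappa>0$, and the low-dimensional design densities are bounded below. We construct an estimator that uses only a scale bound on the errors and is uniformly consistent when $\log p=o(n)$. If two components have norms bounded away from zero, it attains the uncontaminated rate $n^{-t/(2t+1)}+\sqrt{\log p/n}$ and selects variables at that level. One large component does not suffice. For standard normal errors and $\log p=n^{o(1)}$, the minimax rate over the whole class is $n^{-\tau/((8k+2)\tau+1)+o(1)}$, and the lower bound is realized by models with one large component. The estimators use the parameters of the class and are not computationally efficient.

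**Keywords** Additive regression · Besov spaces · Contamination · Minimax rates · Variable selection

**Mathematics Subject Classification** Primary 62G08 · 62G35; Secondary 62C20

## 1 Introduction

Additive models can be fitted at the rate of a univariate regression (Stone 1985). Amato et al. (2022) asked whether this rate, together with consistent variable selection, can be retained when the components have inhomogeneous smoothness and the responses contain outliers. They proposed penalized wavelet M-estimators with redescending losses.

Their analysis requires the population score to vanish at the true regression function. This holds when the outliers are symmetric errors added to that function. It generally fails when responses are *replaced*, as in their experiment with the blue shark data. If replacements are more frequent in some regions of the design, an irrelevant covariate can also appear to have an effect.

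We therefore consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair with $X\in[0,1]^p$ and

$$
\mathbb P(Y\in\cdot\mid X=x)=\alpha(x)\,G(\cdot-f(x))+(1-\alpha(x))\,Q_x,
\qquad f(x)=\mu+\sum_{j=1}^p f_j(x^j). \tag{1}
$$

Here $G$ is the error law, $1-\alpha(x)$ is the probability of an outlier, and $Q_x$ is its law. Superscripts index coordinates.

Some restriction on $Q_x$ is needed. Otherwise the two-point argument of Chen et al. (2018), applied at each $x$, rules out consistency at any fixed contamination level. We assume that the measures $Q_x$ span a linear space of dimension at most $k$, and call $k$ the *rank* of the contamination. The main example is an instrument with $k$ failure modes. Each mode has an unknown output distribution, and its probability depends in an arbitrary way on the covariates. The outliers may be asymmetric, may cluster, may overlap the regression surface, and may form the majority.

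Let the components lie in a ball of $\mathcal B^t_{\kappa,q}$ with $\tau=t-1/\kappa>0$. Under the bounded sparsity, design and scale conditions of Sect. 2, we prove the following.

1. With $G$ unknown, the components can be estimated uniformly consistently when $\log p=o(n)$. If two components have norms bounded away from zero, the same estimator attains
$$\rho_n=n^{-t/(2t+1)}+\sqrt{\log p/n}.$$
This is the usual rate for Gaussian errors without outliers (Donoho and Johnstone 1998; Raskutti et al. 2012). The rank and the contamination level affect only the constant.
2. Over the whole class, with standard normal errors and $\log p=n^{o(1)}$, the minimax rate is $n^{-\beta_k+o(1)}$, where
$$\beta_k=\frac{\tau}{(8k+2)\tau+1}.$$
The lower bound holds at every fixed positive contamination level, and even in the presence of one large component.

Thus a single source of outliers makes the worst-case rate slower than $n^{-1/10}$, however smooth the components are. A second large component removes this loss. Informally, contamination of finite rank can mask the regression function only near finitely many of its values, and varying a second covariate moves the function away from those values.

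Earlier work falls into three groups. When outliers are additive errors independent of the covariates, consistent estimation is well understood (Brown et al. 2008; d'Orsi et al. 2021).

For unrestricted contamination, nonparametric risk bounds contain a term that does not vanish with $n$ (Du et al. 2018; Li and Neykov 2026). Diakonikolas et al. (2026) obtain consistency at a logarithmic rate for arbitrary $Q_x$ in linear regression. They use the unbounded tails of Gaussian covariates, which are not available here.

The closest models are semiparametric mixtures of regressions. Bordes et al. (2013) treat a linear regression with a known contaminating component and a constant weight. Butucea et al. (2017) and Werner et al. (2020) allow nonparametric regression functions, with symmetric errors, smooth weights and identifiability conditions. Identification of mixtures through covariates is studied by Henry et al. (2014) and, using conditional transforms, by Kitamura and Laage (2018). We assume no symmetry, no smoothness of the weights, and no separation between outliers and regular observations.

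Two of our tools are borrowed. Estimation by pairwise tests follows Birgé (2006) and Baraud et al. (2017), with tests built from closest points of convex sets as in Goldenshluger et al. (2015). Moment matching and polynomial test functions come from finite mixture theory (Heinrich and Kahn 2018; Wu and Yang 2020). Indeed, the limit $1/(8k+2)$ of $\beta_k$ as $\tau\to\infty$ is their exponent for mixtures with $2k+1$ atoms.

Section 2 gives the assumptions and procedures. Section 3 contains the results and proofs, and Sect. 4 concludes.

## 2 Robust estimation and variable selection under contamination of finite rank

**Assumption 1** (Components and design) The function $f$ belongs to the class $\mathcal F$ of additive functions with $|\mu|\le L$, at most $s$ nonzero components, and

$$\int_0^1f_j=0,\qquad \|f_j\|_{\mathcal B^t_{\kappa,q}([0,1])}\le L .$$

Here $1\le\kappa,q\le\infty$ and $\tau=t-1/\kappa>0$. Every set of at most $2s$ coordinates of $X$ has a joint density that is at least $1/\Lambda$ on the unit cube.

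**Assumption 2** (Errors and outliers) The error law satisfies $G([-2,2])\ge3/4$. The measurable function $\alpha$ takes values in $[\alpha_0,1]$, where $0<\alpha_0<1$. The measures $Q_x$ span a real linear space of dimension at most $k$, where $k\ge1$.

The condition on $G$ holds for any law after a change of units. Throughout, $n\ge3$ and $p\ge2$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $t,\kappa,q,L,s,\Lambda,\alpha_0,k$ unless stated otherwise. These parameters are treated as known. The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $\operatorname{osc}h=\sup h-\inf h$. The intercept is not identifiable in general, so the targets are the $f_j$.

We use three standard facts (Birman and Solomjak 1967; DeVore and Lorentz 1993; Edmunds and Triebel 1996).

- **(F1)** Members of $\mathcal F$ and their components are bounded by a constant $F$. They are uniformly Hölder continuous of order $\tau_0=\min(\tau,1/2)$.
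- **(F2)** For $\delta\le1$, $\mathcal F$ has a $\delta$-net in supremum norm of log-cardinality at most $C(\delta^{-1/t}+\log p)$.
- **(F3)** On an interval of length $w$, each component is uniformly within $Cw^\tau$ of a polynomial of degree at most $\lfloor\tau\rfloor$.

To see why a robust loss $\ell$ is not enough, take $G$ symmetric and a nonconstant $f$ that does not depend on $x^3$. When $x^3>1/2$, replace the response by $y_0=\max f$ with probability $1-\alpha_0$. The population score at $f$ in the direction $\operatorname{sign}(x^3-1/2)$ equals

$$(1-\alpha_0)\,\mathbb E\big[\mathbf 1\{X^3>1/2\}\,\ell'(y_0-f(X))\big].$$

This is positive for the Huber, Tukey and Welsh losses, although the rank is one.

We work instead with finitely many values of the conditional characteristic function. Put $r=2k$. Let $N\ge4r+1$ be an integer depending only on $k$, fixed in the proof of Lemma 2. Set

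$$\omega=\min\Big\{\frac1{4N},\frac{\pi}{4F+10}\Big\},\qquad \gamma(u)=(e^{\mathrm il\omega u})_{l=0}^N,\qquad \psi^G=\int\gamma\,dG .$$

Then $|\psi^G_l|\ge\frac34\cos\frac12-\frac14\ge\frac14$. Writing $\circ$ for the coordinatewise product,

$$
\mathbb E[\gamma(Y)\mid X=x]=\alpha(x)\,\psi^G\circ\gamma(f(x))+v(x), \tag{2}
$$

where $v$ is bounded and takes values in a subspace of real dimension at most $k$.

**The estimator for an unknown error law.** Let $\Theta$ be the set of triples $\vartheta=(g,\psi,V)$ such that $g\in\mathcal F$, $\psi\in\mathbb C^{N+1}$ has $1/4\le|\psi_l|\le1$ for all $l$, and $V$ is a complex $k$-dimensional subspace of $\mathbb C^{N+1}$. Define the segment

$$K_\vartheta(x)=\{a\,\psi\circ\gamma(g(x)):\alpha_0\le a\le1\}.$$

For two triples $\vartheta,\vartheta'$, let $\Pi$ be the orthogonal projection onto $(V+V')^\perp$. Let $y(x)\in\Pi K_\vartheta(x)$ and $y'(x)\in\Pi K_{\vartheta'}(x)$ be a closest pair, chosen measurably once for each unordered pair of triples. Put $d_{\vartheta,\vartheta'}(x)=|y(x)-y'(x)|$ and

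$$T(\vartheta,\vartheta')=\frac1n\sum_{i=1}^n\Big\{|\Pi\gamma(Y_i)-y'(X_i)|^2-|\Pi\gamma(Y_i)-y(X_i)|^2\Big\}.$$

The statistic $T$ is antisymmetric.

Suppose $\rho_n\le1$. By (F2), $\Theta$ has a $\rho_n$-net $\Theta_n$ with $\log|\Theta_n|\le Cn\rho_n^2$. The distances used are the supremum norm for $g$, the Euclidean norm for $\psi$, and the operator norm for the projection onto $V$. The estimator is

$$
\hat\vartheta=(\hat f,\hat\psi,\hat V)\in\operatorname*{argmin}_{\vartheta\in\Theta_n}\ \max_{\vartheta'\in\Theta_n}T(\vartheta',\vartheta). \tag{3}
$$

Variables are selected by thresholding the norms of its components. No estimate of $\alpha(x)$ is needed.

**A screening step for a known error law.** The worst-case exponent is attained by repeatedly shortening a list of candidates. One step uses a finite list $\mathcal G\subset\mathcal F$, a resolution $\delta\in[1/n,1]$, and $m\le n$ observations independent of the list. For $g,g'\in\mathcal G$ and integers $a,a'$, define the *cell*

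$$A=\{x:\lfloor g(x)/\delta\rfloor=a,\ \lfloor g'(x)/\delta\rfloor=a'\}.$$

Let $m_A$ be the number of observations in $A$. Let $\widehat M(A)$ be the average over them of the coordinatewise ratio $\gamma(Y_i)/\psi^G$.

Call a positive measure *located at $a$* if it is supported on $[(a-2)\delta,(a+2)\delta]$ and has mass in $[\alpha_0,1]$. Let $\mathcal K(a)$ be the set of vectors $\int\gamma\,d\nu$ with $\nu$ located at $a$. Put $U=C\log(n|\mathcal G|)$, with $C$ sufficiently large.

We *accept* $g$ if there is a real-linear subspace $V'$ of real dimension at most $k$ such that

$$
\operatorname{dist}\big(\widehat M(A),\mathcal K(a)+V'\big)\le\sqrt{U/m_A} \tag{4}
$$

for every $g'\in\mathcal G$ and every cell of $(g,g')$ with $m_A\ge1$.

## 3 Main statistical results

### 3.1 Unknown errors and the uncontaminated rate

Put $\beta_*=\tau_0/\{(\tau_0+s)(2k+1)(8k+1)\}$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $\rho_n\le1$. With probability at least $1-e^{-n\rho_n^2}$, the estimator (3) has the following properties.*

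*(i) $\max_j\|\hat f_j-f_j\|_\infty\le C\rho_n^{\beta_*}$.*

*(ii) If two components of $f$ have $L^2$ norm at least $b_0>0$, then*

$$\Big(\sum_{j=1}^p\|\hat f_j-f_j\|_2^2\Big)^{1/2}\le C_*\rho_n,$$

*where $C_*$ depends also on $b_0$. Consequently, $\hat S=\{j:\|\hat f_j\|_2>C_*\rho_n\}$ contains no $j$ with $f_j=0$, and contains every $j$ with $\|f_j\|_2>2C_*\rho_n$.*

In particular, under (ii) a covariate that affects only the outliers is not selected.

The proof rests on two deterministic lemmas. In both, $\vartheta=(f,\psi,V)$ and $\vartheta'=(g,\psi',V')$ belong to $\Theta$, $d=d_{\vartheta,\vartheta'}$, and $W=V+V'$. Thus $\dim W\le r$, and for every $x$ there are $a(x),a'(x)\in[\alpha_0,1]$ with

$$
\operatorname{dist}\big(a(x)\,\psi\circ\gamma(f(x))-a'(x)\,\psi'\circ\gamma(g(x)),\,W\big)=d(x). \tag{5}
$$

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients. For bounded degrees, all norms are equivalent, and compactness gives $c\|P\|\|R\|\le\|PR\|\le C\|P\|\|R\|$.

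**Lemma 1** *We have $\operatorname{osc}(g-f)\le C\|d\|_2^{\beta_*}$.*

*Proof* The function $d$ is a bounded Lipschitz function of $(f(x),g(x))$. It therefore depends on at most $2s$ coordinates and is Hölder of order $\tau_0$. Hence $d_*=\sup d$ satisfies $\|d\|_2^2\ge c\,d_*^{2+2s/\tau_0}$. With $\Omega=\operatorname{osc}(g-f)$, it suffices to prove

$$\Omega^{(r+1)(4r+1)}\le Cd_*. \tag{6}$$

Assume $\Omega>0$, and choose $x',x''$ with $(g-f)(x'')-(g-f)(x')=\Omega$. Let $h=c_1\Omega^{4r+1}$. Since $\Omega\le4F$, taking $c_1$ small makes $h$ small and at most $\Omega/2$.

Move from $x'$ towards $x''$ until $\max\{|f-f(x')|,|g-g(x')|\}$ first equals $h$. On this piece of the segment there are points $x_0,\dots,x_r$ at which one of $f,g$ takes values spaced by $h/r$. Any $r+1$ vectors in $W$ are linearly dependent. So (5) gives complex numbers $\lambda_i$ with $\max|\lambda_i|=1$ and

$$\psi_l\sum_i\lambda_ia(x_i)e^{\mathrm il\omega f(x_i)}=\psi'_l\sum_i\lambda_ia'(x_i)e^{\mathrm il\omega g(x_i)}+O(d_*),\qquad 0\le l\le N.$$

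By Taylor expansion, the two sums equal

$$e^{\mathrm il\omega f(x')}\{P(l)+O(h^{r+1})\}\quad\text{and}\quad e^{\mathrm il\omega g(x')}\{\tilde P(l)+O(h^{r+1})\},$$

where $P,\tilde P$ have degree at most $r$.

One of the sums has the form $\sum_iu_iz_i^l$, with nodes $z_i$ on the unit circle separated by $ch$ and some $|u_{i_*}|\ge\alpha_0$. Combine its values for $l=0,\dots,r$ using the coefficients of $\prod_{i\ne i_*}(z-z_i)$. This shows that one of those values has modulus at least $ch^r$. Hence $\max(\|P\|,\|\tilde P\|)\ge ch^r$.

Divide both polynomials by this maximum, and put $\eta=h+d_*h^{-r}$. Then

$$\psi_le^{\mathrm il\omega f(x')}P(l)=\psi'_le^{\mathrm il\omega g(x')}\tilde P(l)+O(\eta).$$

If $\eta$ is below a small constant, both normalized polynomials have norm at least $c$. The same construction at $x''$ gives polynomials $R,\tilde R$. Cross-multiplication removes $\psi$ and $\psi'$:

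$$\zeta^l(P\tilde R)(l)-(\tilde PR)(l)=O(\eta),\qquad \zeta=e^{\mathrm i\omega\Omega},\quad 0\le l\le4r+1 .$$

Take forward differences of order $2r+1$, which annihilate $\tilde PR$. Let $\mathsf S$ be the unit shift on polynomials of degree at most $2r$. The polynomial $(\zeta\mathsf S-I)^{2r+1}(P\tilde R)$ is $O(\eta)$ at $l=0,\dots,2r$, and hence in norm.

Now $\zeta\mathsf S-I=(\zeta-1)I+\zeta(\mathsf S-I)$ and $(\mathsf S-I)^{2r+1}=0$. The terminating binomial series bounds the norm of $(\zeta\mathsf S-I)^{-(2r+1)}$ by $C|\zeta-1|^{-(4r+1)}$. Also $|\zeta-1|\ge c\Omega$, because $\omega\Omega\le\pi$. Since $\|P\tilde R\|\ge c$,

$$\Omega^{4r+1}\le C(h+d_*h^{-r}).$$

This inequality is trivial when $\eta$ is not small. Its constant does not depend on $c_1$, and choosing $c_1\le1/(2C)$ proves (6). ∎

The next lemma uses additivity to improve the exponent $\beta_*$ to one.

**Lemma 2** *If two components of $f$ have $L^2$ norm at least $b_0$, then $\sum_j\|g_j-f_j\|_2^2\le C\|d\|_2^2$, with $C$ depending also on $b_0$.*

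*Proof* Let these components be $f_1,f_2$. For $j=1,2$ and every polynomial $P$ of degree at most $4r$,

$$\int_0^1|P(e^{\mathrm i\omega f_j(u)})|^2du\ge c\|P\|^2. \tag{7}$$

Indeed, by (F1) the admissible $f_j$ lie in a compact set of nonconstant continuous functions. On the product of that set with $\{\|P\|=1\}$, the integral is continuous and positive.

*Step 1: eliminating the weights and the outliers.* Put $\Delta_j=g_j-f_j$ and $\Delta=\sum_j\Delta_j$. Write $z=e^{\mathrm i\omega f(x)}$ and $\zeta=e^{\mathrm i\omega\Delta(x)}$. Dividing the vector in (5) coordinatewise by $a(x)\psi$ shows that

$$\big(z^l-\lambda(x)\,t_l\,(z\zeta)^l\big)_{l=0}^N$$

is within $Cd(x)$ of a fixed subspace $W'$ of dimension at most $r$. Here $\lambda=a'/a$. The constants $t_l$ include the difference of the intercepts and satisfy $1/4\le|t_l|\le4$.

Let $N_1=N-r$. Choose unit vectors $\theta,\theta'\in\mathbb C^{r+1}$ with $\sum_{l=0}^r\theta_lw_l=\sum_{l=0}^r\theta'_lw_{N_1+l}=0$ for all $w\in W'$. Let $P,\tilde P,R,\tilde R$ be the polynomials with coefficients $\theta_l$, $\theta_lt_l$, $\theta'_l$ and $\theta'_lt_{N_1+l}$, respectively. Then

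$$P(z)=\lambda\tilde P(z\zeta)+O(d),\qquad R(z)=\lambda\zeta^{N_1}\tilde R(z\zeta)+O(d).$$

It follows that $\zeta^{N_1}P(z)\tilde R(z\zeta)-R(z)\tilde P(z\zeta)=O(d)$. Expanding in $\Delta$ gives

$$
\mathcal E(x):=F_0(z)+\mathrm i\omega\Delta(x)F_1(z)=O\big(d(x)+\Delta(x)^2\big), \tag{8}
$$

where

$$F_0=P\tilde R-R\tilde P,\qquad F_1=N_1P\tilde R+z(P\tilde R'-R\tilde P').$$

Both polynomials have degree at most $2r$. The norm of $P\tilde R$ is bounded below, and that of the second term of $F_1$ is bounded above, by constants depending only on $r$. We fix $N$ large enough that $\|F_1\|\ge1$ always holds. Also $\|F_1\|\le C$.

*Step 2: $F_0$ is nearly a multiple of $F_1$.* For variables $z_1,z_1',z_2,z_2'$, put

$$(w_1,w_2,w_3,w_4)=(z_1z_2,\ z_1'z_2,\ z_1'z_2',\ z_1z_2'),\qquad \Gamma=\sum_{i=1}^4(-1)^iF_0(w_i)\prod_{l\ne i}F_1(w_l).$$

For fixed $F_1\ne0$, the linear map $F_0\mapsto\Gamma$ has kernel exactly $\mathbb CF_1$. To see this, suppose $\Gamma=0$ and put $h=F_0/F_1$. Differentiating $\sum_i(-1)^ih(w_i)=0$ in $z_1$ and $z_2$ gives $(zh'(z))'=0$. So $h'$ is a multiple of $1/z$. Since $h$ is rational, it is constant. The converse inclusion is immediate.

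The set of pairs with $1\le\|F_1\|\le C$, $F_0\perp F_1$ and $\|F_0\|=1$ is compact. Therefore

$$\operatorname{dist}(F_0,\mathbb CF_1)\le C\|\Gamma\|.$$

Now evaluate (8) at the four corners of a rectangle in the coordinates $x^1,x^2$, keeping the other coordinates fixed. The four values of $z$ have the form $w_1,\dots,w_4$, once the common phase is absorbed into $z_1,z_1'$. The alternating sum of $\Delta$ over the corners is zero. Hence $|\Gamma|$ is at most $C$ times the sum of $|\mathcal E|$ over the corners.

Square this bound and integrate over all coordinates, including both copies of $x^1$ and of $x^2$. The polynomial $\Gamma$ has degree at most $4r$ in each variable, and rotating a variable preserves its coefficient norm. Four applications of (7) give $\|\Gamma\|\le C\|\mathcal E\|_2$. Thus, for some $u_0\in\mathbb C$,

$$\|F_1(z)(u_0+\mathrm i\omega\Delta)\|_2\le C\|\mathcal E\|_2. \tag{9}$$

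*Step 3: removing the weight $F_1$.* Let $j\ne1$. Let $\tilde x$ differ from $x$ only in coordinate $j$, and put $\tilde z=e^{\mathrm i\omega f(\tilde x)}$. By (9) and the boundedness of $F_1$ on the unit circle, the function

$$F_1(z)F_1(\tilde z)\{\Delta_j(x^j)-\Delta_j(\tilde x^j)\}$$

has $L^2$ norm at most $C\|\mathcal E\|_2$. As a function of $x^1$, the product $F_1(z)F_1(\tilde z)$ is a polynomial in $e^{\mathrm i\omega f_1(x^1)}$ of degree at most $4r$ and norm at least $c$. Integrate first over $x^1$ and use (7). Since $\Delta_j$ is centered, $\|\Delta_j\|_2\le C\|\mathcal E\|_2$. For $j=1$, integrate first over $x^2$ instead.

At most $2s$ of the $\Delta_j$ are nonzero, so (8) yields

$$\|\Delta\|_2\le C\|d\|_2+C\|\Delta\|_\infty\|\Delta\|_2.$$

By Lemma 1, $\|\Delta\|_\infty\le C\|d\|_2^{\beta_*}$. If $\|d\|_2$ is below a small constant, the last term can be absorbed. Otherwise the claim follows from boundedness. Finally, $\|\Delta\|_2^2=\sum_j\|\Delta_j\|_2^2$. ∎

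*Proof of Theorem 1* By (2), there is $\vartheta^*=(f^*,\psi^*,V^*)\in\Theta_n$ such that $\|f^*-f\|_\infty\le\rho_n$ and $\mathbb E[\gamma(Y)\mid X=x]$ is within $C\rho_n$ of $K_{\vartheta^*}(x)+V^*$ for every $x$.

Fix $\vartheta\in\Theta_n$ and write $d=d_{\vartheta^*,\vartheta}$. A summand of $T(\vartheta^*,\vartheta)$ equals

$$d(X)^2+2\operatorname{Re}\langle y(X)-y'(X),\,\Pi\gamma(Y)-y(X)\rangle,$$

and its modulus is at most $Cd(X)\le C$. Since $y$ is the point of the convex set $\Pi K_{\vartheta^*}$ closest to $y'$, we have $\operatorname{Re}\langle y-y',u-y\rangle\ge0$ for all $u$ in that set. The conditional mean of the summand is therefore at least $d^2-C\rho_nd\ge d^2/2-C\rho_n^2$.

Bernstein's inequality and a union bound show that, with probability at least $1-e^{-n\rho_n^2}$,

$$T(\vartheta^*,\vartheta)\ge\tfrac14\,\mathbb E\,d_{\vartheta^*,\vartheta}(X)^2-C\rho_n^2\qquad\text{for all }\vartheta\in\Theta_n.$$

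On this event, (3) and antisymmetry give

$$T(\vartheta^*,\hat\vartheta)\le\max_{\vartheta'}T(\vartheta',\vartheta^*)\le C\rho_n^2.$$

The design assumption then implies $\|d_{\vartheta^*,\hat\vartheta}\|_2\le C\rho_n$. Replacing $f^*$ by $f$ changes this function by $O(\rho_n)$. Lemma 1 now gives (i), because a centered component is bounded by the oscillation of the sum. Lemma 2 gives the bound in (ii), and the selection statement follows from the triangle inequality. ∎

### 3.2 The worst case: upper bound

**Theorem 2** *Suppose Assumptions 1 and 2 hold and $G$ is known. There is an estimator $\tilde f\in\mathcal F$ such that, with probability at least $1-1/n$,*

$$\max_j\|\tilde f_j-f_j\|_\infty\le e^{C\sqrt{\log n}}\Big(\frac{\log(np)}n\Big)^{\beta_k}.$$

Two competing models have $2k$ outlier directions between them, and a linear combination of $2k+1$ cells removes all of these. What remains is a signed measure on at most $4k+2$ short intervals. The first lemma shows that it cannot be too small.

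**Lemma 3** *There is a constant integer $M\ge16$ with the following property. For $i=0,\dots,2k$, let $\nu_i,\nu_i'$ be located at integers $a_i,a_i'\in[-F/\delta-1,F/\delta]$. Let $\sigma=\sum_i\lambda_i(\nu_i-\nu_i')$, with real $\lambda_i$ and $\max|\lambda_i|=1$.*

*(i) If the $4k+2$ indices are pairwise at least $M$ apart and have diameter $R$, then $|\int\gamma\,d\sigma|\ge cR\delta^{4k+1}$.*

*(ii) If all the $a_i$ equal $a$, and $a,a_0',\dots,a_{2k}'$ are pairwise at least $M$ apart, then $|\int\gamma\,d\sigma|\ge c\delta^{4k}$. The same holds with the two families exchanged.*

*Proof* Let $P$ be, up to sign, a product of at most $4k+1$ factors $\sin\omega(u-z)$. The moduli of its Fourier coefficients sum to at most one. Since $\sigma$ is real, $|\int P\,d\sigma|\le|\int\gamma\,d\sigma|$. For all the points considered below, $\omega|u-z|\le\pi/2$. Each factor therefore has the sign of $u-z$ and modulus between $(2/\pi)\omega|u-z|$ and $\omega|u-z|$.

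(i) The measure $\sigma$ has constant sign on each of the $4k+2$ supporting intervals. Assign an arbitrary sign where it vanishes. Place a root midway between consecutive intervals whenever the sign changes, and choose the sign of $P$ so that $P\,d\sigma\ge0$. One of the intervals, say $I$, has $|\sigma|(I)\ge\alpha_0$. Thus $\int P\,d\sigma\ge\alpha_0\min_I|P|$.

Every root is at distance at least $\delta$ from $I$. With at most $4k$ roots, $\min_I|P|\ge c\delta^{4k}$, which suffices because $R\delta\le C$. With $4k+1$ roots, every midpoint is a root. The midpoint next to the interval farthest from $I$ is then at distance at least $(R/4-2)\delta\ge R\delta/8$ from $I$. This supplies the factor $R$.

(ii) Take

$$P(u)=\pm\sin^{2k}\omega(u-a\delta)\prod_l\sin\omega(u-z_l).$$

The at most $2k$ roots $z_l$ are midpoints between consecutive intervals at the $a_i'$, chosen so that $P\,d\sigma\ge0$ on those intervals. Let $I$ be one of these intervals with $|\sigma|(I)\ge\alpha_0$.

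Let $u\in I$, let $|v-a\delta|\le2\delta$, and put $h=|u-a\delta|$. Then $h\ge(M-2)\delta$, $|u-z_l|\ge(M/2-2)\delta$, and $|v-z_l|\le|u-z_l|+2h$. Consequently,

$$\frac{2\delta}h\le\frac{20}M,\qquad \frac{2\delta}h\,\frac{|v-z_l|}{|u-z_l|}\le\frac{2\delta}h+\frac{4\delta}{|u-z_l|}\le\frac{20}M .$$

It follows that $|P(v)|\le(\pi/2)^{4k}(20/M)^{2k}|P(u)|$. The interval at $a$ carries total variation at most $2k+1$. For $M$ large enough,

$$\int P\,d\sigma\ge\tfrac12\alpha_0\min_I|P|\ge c\delta^{4k}. \qquad ∎$$

**Lemma 4** *Suppose some $g^*\in\mathcal G$ satisfies $\|g^*-f\|_\infty\le\delta$. There are constants $J,C_1$ such that the following holds with probability at least $1-n^{-2}$. The function $g^*$ is accepted, and for every accepted $g$ there is a union $E$ of at most $J$ intervals of length $\delta$ with*

$$\operatorname{Leb}\{x:g(x)-f(x)\notin E\}\le b:=\frac{C_1U\log n}{m\,\delta^{8k+2}} . \tag{10}$$

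*Proof* Put $\overline M(A)=\mathbb E[\gamma(Y)/\psi^G\mid X\in A]$. There are at most $C|\mathcal G|^2n^2$ nonempty cells. Apply Hoeffding's inequality conditionally on which observations fall in a cell, and Chernoff's inequality to their number. With probability at least $1-n^{-2}$, every cell satisfies

$$|\widehat M(A)-\overline M(A)|\le\sqrt{U/m_A}\ \ \text{if }m_A\ge1,\qquad m_A\ge \tfrac12m\mathbb P(A)\ \ \text{if }m\mathbb P(A)\ge U,$$

where $\mathbb P(A)=\mathbb P(X\in A)$. We work on this event.

By (2), $\overline M(A)\in\int\gamma\,d\nu_A+V$. Here $V$ is a fixed real subspace of dimension at most $k$, and $\nu_A$ is a positive measure on the closure of $f(A)$ with mass in $[\alpha_0,1]$. Hence $g^*$ is accepted.

Let $g$ be accepted, with subspace $V'$, and consider the cells of $(g,g^*)$. Take any $2k+1$ of them with probabilities at least $p_*\ge U/m$. By (4), each gives measures $\nu_i,\nu_i'$, located at its two indices, such that $\int\gamma\,d(\nu_i-\nu_i')$ is within $C\sqrt{U/(mp_*)}$ of $V+V'$. This space has real dimension at most $2k$. Some $\sigma$ of the form in Lemma 3 therefore satisfies

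$$\Big|\int\gamma\,d\sigma\Big|\le C\sqrt{U/(mp_*)}. \tag{11}$$

Call a cell $(a,a')$ *far* if $|a-a'|\ge M$. If no far cell has positive probability, the claim is immediate. Otherwise let $(a_0,a_0')$ be a far cell of largest probability. Put

$$D(a,a')=1+|a-a_0|+|a'-a_0'|,\qquad \eta=\frac{BU}{m\delta^{8k+2}},$$

where $B$ is a large constant. Call a far cell *heavy* if its probability is at least $\eta/D(a,a')^2$. Since $D\le C/\delta$, heavy cells have probability at least $c\eta\delta^2\ge U/m$. The remaining far cells have total probability at most $\eta\sum D^{-2}\le C\eta\log n$.

We claim that the number of heavy cells is bounded. First, a row or column contains at most $2kM$ of them. Otherwise $2k+1$ of them satisfy Lemma 3(ii), and (11) gives $c\delta^{4k}\le C\delta^{4k}/\sqrt B$. This is false for large $B$.

Next, start from $(a_0,a_0')$ and greedily add heavy cells whose two indices are at least $M$ away from all indices already used. Suppose this produces $2k+1$ cells, with indices of diameter $R$. Each added cell has $D\le3R$, and the initial cell is at least as probable as any of them. So we may take $p_*=\eta/(9R^2)$, which exceeds $U/m$ for large $B$. Lemma 3(i) and (11) give $cR\delta^{4k+1}\le CR\delta^{4k+1}/\sqrt B$, again a contradiction.

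The greedy procedure thus stops with at most $4k$ indices. Every heavy cell has an index at distance less than $M$ from one of them, and so lies in one of at most $16kM$ rows or columns. There are therefore at most $32k^2M^2$ heavy cells.

On the cell $(a,a')$, the difference $g-f$ is within $2\delta$ of $(a-a')\delta$. Its values on the heavy cells, and on the cells that are not far, are covered by boundedly many intervals of length $\delta$. The other cells have total probability at most $C\eta\log n$. Since $g-f$ depends on at most $2s$ coordinates, the design assumption gives (10). ∎

A smooth function that rarely leaves a few short intervals has a short description. Let $\mathcal H(g,\delta,b)$ be the set of $h\in\mathcal F$ such that $\operatorname{Leb}\{g-h\notin E\}\le b$ for some union $E$ of at most $J$ intervals of length $\delta$.

**Lemma 5** *There is a constant $C_0\ge1$ such that the following holds for $g\in\mathcal F$ and $\delta\in[1/n,1]$, with $K=b\,\delta^{-1/\tau}$. The set $\mathcal H(g,\delta,b)$ contains a $C_0\delta$-net of itself in supremum norm, of log-cardinality at most $C(1+K)\log(np)$. If $K<1/4$, every member $h$ satisfies $\max_j\|h_j-g_j\|_\infty\le C_0\delta$.*

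*Proof* Fix a member $h$ and a coordinate $j$, and put $\Delta_j=g_j-h_j$. By Fubini's theorem and additivity, there is a translate $E_j$ of $E$ with $\operatorname{Leb}\{\Delta_j\notin E_j\}\le b$.

Split $[0,1]$ into $\lceil\delta^{-1/\tau}\rceil$ equal blocks. Call a block bad if $\Delta_j\notin E_j$ on more than half of it. There are at most $4K$ bad blocks. By (F3), on each block $\Delta_j$ is within $C\delta$ of a polynomial of degree at most $\lfloor\tau\rfloor$.

On a good block, $\Delta_j$ lies in a single interval of length $\delta$ on a fraction at least $1/(2J)$ of the block. The Remez inequality states that a polynomial of degree $l$, bounded by one on a fraction $\lambda$ of an interval, is bounded by $(4/\lambda)^l$ on that interval. Hence $\Delta_j$ is within $C\delta$ of $E_j$ throughout the block.

On a run of consecutive good blocks, the range of $\Delta_j$ is thus an interval contained in a set of measure $C\delta$. So $\Delta_j$ is within $C\delta$ of a constant on the whole run. If $K<1/4$, there is just one run, and centering gives the last assertion.

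In general, $\Delta_j$ is within $C\delta$ of a bounded piecewise polynomial with at most $1+8K$ pieces and breakpoints on the grid. Rescale each piece to $[0,1]$ and round the coefficients to precision $\delta$. This leaves at most $\exp\{C(1+K)\log n\}$ possibilities. There are at most $(p+1)^s$ choices for the support of $h$, and $Cn$ for its rounded intercept. Moving the centers of the resulting cover into $\mathcal H(g,\delta,b)$ at most doubles its radius. ∎

*Proof of Theorem 2* Split the sample into $I=\lceil\sqrt{\log n}\rceil$ batches of size $m=\lfloor n/I\rfloor$. Put $\theta=8k+2+1/\tau=1/\beta_k$ and $\lambda=8e^I$. For a large constant $C_2$, define

$$m\,\delta_1^\theta=C_2\lambda\log(np)\log n,\qquad \delta_i=C_0^{\,i-1}\delta_1 .$$

Then $C_0\delta_I\le e^{C\sqrt{\log n}}(\log(np)/n)^{\beta_k}$. If $C_0\delta_I>1$, the zero estimator satisfies the theorem after enlarging $C$. Otherwise all the $\delta_i$, $i\le I$, lie in $[1/n,1]$.

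Let $\mathcal G_1\subset\mathcal F$ be a $\delta_1$-net as in (F2). At stage $i$, screen $\mathcal G_i$ at resolution $\delta_i$ using batch $i$. Let $g^{(i)}$ be the first accepted member, or the first member if none is accepted. Let $b_i$ be given by (10), and let $\mathcal G_{i+1}$ be the net of $\mathcal H(g^{(i)},\delta_i,b_i)$ from Lemma 5. The estimator is $\tilde f=g^{(I)}$.

Each list is independent of the batch used to screen it. By induction and Lemma 4, with probability at least $1-In^{-2}\ge1-1/n$, every $\mathcal G_i$ contains a $\delta_i$-approximation of $f$, and $f\in\mathcal H(g^{(i)},\delta_i,b_i)$ for every $i$.

Put $K_i=b_i\delta_i^{-1/\tau}$ and $K_0=n$. Then $\log|\mathcal G_i|\le C(1+K_{i-1})\log(np)$. For $i=1$ this follows from (F2), because $\delta_1^{-1/t}\le\delta_1^{-\theta}\le n$. For $i>1$ it follows from Lemma 5. If $C_2$ is large enough,

$$K_i\le\frac{C(1+K_{i-1})\log(np)\log n}{m\,\delta_i^\theta}\le\frac{1+K_{i-1}}\lambda .$$

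Therefore $K_I\le n\lambda^{-I}+(\lambda-1)^{-1}<1/4$. The last assertion of Lemma 5 bounds the error by $C_0\delta_I$. ∎

### 3.3 The worst case: lower bound

**Theorem 3** *Let $X$ be uniform and $G=N(0,1)$, and fix any $k\ge1$ and $\alpha_0\in(0,1)$. There are $c,b_1>0$ such that, for all large $n$, there exist two models $\mathbb P^+,\mathbb P^-$ satisfying Assumptions 1 and 2 with the following properties. In each, only the first component is nonzero, and $\|f_1^\pm\|_2\ge b_1$. Every estimator $\check f_1$ satisfies*

$$\max_\pm\ \mathbb P^\pm\big(\|\check f_1-f_1^\pm\|_2\ge c\,n^{-\beta_k}\big)\ge\tfrac14 .$$

*Proof* *Step 1: a moment identity.* Fix a small $\eta\in(0,1/(4k))$. For small $H>0$ and $|y|\le2k$, put

$$a(y)=\frac{Hy}{1-\eta y},\qquad \lambda(y)=(1-\eta y)^{4k},\qquad \sigma_y=\lambda(-y)\,\delta_{a(-y)}-\lambda(y)\,\delta_{a(y)},$$

where $\delta_a$ now denotes a point mass.

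For $0\le i\le4k$, the function $\lambda(y)a(y)^i$ is a polynomial of degree at most $4k$. So the $i$th moment of $\sigma_y$ is an odd polynomial in $y$ of degree at most $4k-1$. Such polynomials are interpolated exactly at $1,\dots,2k$ by the basis

$$L_l(y)=\frac yl\prod_{\substack{1\le i\le 2k\\ i\ne l}}\frac{y^2-i^2}{l^2-i^2},\qquad l=1,\dots,2k .$$

Hence the signed measure $\xi_y=\sigma_y-\sum_lL_l(y)\sigma_l$ has vanishing moments of orders $0,\dots,4k$. Moreover, $\xi_0=\xi_1=0$.

For $y\in[0,1]$ we have $(-1)^{l-1}L_l(y)\ge0$, so

$$
\xi_y=\Big[\lambda(-y)\delta_{a(-y)}+\sum_{l\text{ even}}|L_l(y)|\sigma_l\Big]-\Big[\lambda(y)\delta_{a(y)}+\sum_{l\text{ odd}}|L_l(y)|\sigma_l\Big]. \tag{12}
$$

The mass $m_l$ of $\sigma_l$ lies in $(0,C\eta)$. The two brackets have the same mass $Z(y)$, and $Z(y)\ge\lambda(-y)\ge1$.

*Step 2: the outlier laws.* Let $\varphi$ be the standard normal density and let $I_H=[-H^{-1/2},H^{-1/2}]$. For $|a|\le4kH$, we have $\varphi(u-a)=\varphi(u)\{1+O(\sqrt H)\}$ on $I_H$. Likewise, the mass that $N(a,1)$ gives to $I_H^c$ is $1+O(\sqrt H)$ times the mass given by $N(0,1)$.

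The measure $\sigma_l/m_l$ has mass one, is supported on $[-4kH,4kH]$, and has total variation independent of $H$. For small $H$, the function $(\sigma_l*\varphi)/m_l$ is therefore positive on $I_H$. Its integral over $I_H^c$ is positive and at most $Ce^{-c/H}$. So there is a probability law $Q_l$ whose density equals $(\sigma_l*\varphi)/m_l$ on $I_H$.

For $y\in[0,1]$, define the probability laws

$$
\begin{aligned}
P_y^+&=\frac1{Z(y)}\Big[\lambda(y)N(a(y),1)+\sum_{l\text{ odd}}|L_l(y)|m_lQ_l\Big],\\
P_y^-&=\frac1{Z(y)}\Big[\lambda(-y)N(a(-y),1)+\sum_{l\text{ even}}|L_l(y)|m_lQ_l\Big].
\end{aligned}
$$

Each family uses $k$ outlier laws. The outlier probability is at most $C\eta$, and we fix $\eta$ so that this is at most $1-\alpha_0$.

By (12), the two densities differ on $I_H$ by $(\xi_y*\varphi)/Z(y)$. Taylor's formula and the vanishing moments give

$$|(\xi_y*\varphi)(u)|\le CH^{4k+1}\sup_{|a|\le1}|\varphi^{(4k+1)}(u-a)|.$$

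The density of $P_y^+$ is at least $\alpha_0\varphi(u-a(y))$. Bound the squared Hellinger distance $\mathsf h^2$ by the chi-square integral on $I_H$ plus the two masses of $I_H^c$. This gives

$$\mathsf h^2(P_y^+,P_y^-)\le CH^{8k+2}\,\mathbf 1\{0<y<1\}+Ce^{-c/H}. \tag{13}$$

*Step 3: the regression functions.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a nonzero smooth function $f_0$ supported in $(0,1/2)$, with integral zero and Besov norm at most $L/2$. For $w\le1/4$, set

$$y(x)=\chi\Big(\frac{x^1-1/2}w\Big),\qquad f^\pm(x)=f_0(x^1)+a(\pm y(x)).$$

Under $\mathbb P^\pm$, let the conditional law of $Y$ be $N(f_0(x^1),1)$ if $x^1\le1/2$, and $P^\pm_{y(x)}$ otherwise. These models have the form (1) and satisfy Assumption 2.

For an integer $l>t$, the $l$th $L^\kappa$ modulus of smoothness of $a(\pm y(\cdot))$ at step $h$ is at most $CH\min(h^lw^{1/\kappa-l},h^{1/\kappa})$. Its Besov norm is thus at most $CHw^{-\tau}$. Take $w=(C_3H)^{1/\tau}$ with $C_3$ large. For small $H$, we then have $f^\pm\in\mathcal F$, and the centered components have $L^2$ norm at least $b_1=\|f_0\|_2/2$.

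The difference $f^+-f^-$ vanishes for $x^1\le1/2$ and is at least $2H$ for $x^1\ge3/4$. Hence $\|f_1^+-f_1^-\|_2\ge H/2$.

By (13), the squared Hellinger distance between the two sample laws is at most

$$CnH^{8k+2+1/\tau}+Cne^{-c/H}.$$

For $H=c_2n^{-\beta_k}$, with $c_2$ small and $n$ large, this is at most $1/4$. The total variation distance is then at most $1/2$. Le Cam's two-point inequality (Tsybakov 2009, Chap. 2) completes the proof. ∎

**Corollary 1** *Let $G=N(0,1)$ and $\log p=n^{o(1)}$. With the supremum taken over all models satisfying Assumptions 1 and 2,*

$$\inf_{\check f}\ \sup\ \mathbb E\Big(\sum_{j=1}^p\|\check f_j-f_j\|_2^2\Big)^{1/2}=n^{-\beta_k+o(1)}.$$

*The same holds for the loss $\max_j\|\check f_j-f_j\|_\infty$, and over the subclass in which some component has $L^2$ norm at least $b_1$.*

*Proof* The upper bound follows from Theorem 2, since at most $2s$ components contribute and the loss is bounded. The lower bound follows from Theorem 3. ∎

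## 4 Conclusions

Vertical outliers of finite rank do not prevent consistent estimation of a sparse additive model with continuous Besov components, even when their frequency depends arbitrarily on the covariates. With two large components, the uncontaminated rate and consistent selection are available without knowledge of the error law. With only one, the minimax exponent for normal errors drops to $\tau/((8k+2)\tau+1)$. The least favorable functions have two plateaus joined by a short transition. This is why the inhomogeneity index $\kappa$ enters the rate even for $L^2$ loss.

Several questions remain open. Both estimators search over large nets, and we do not know whether their rates can be attained in polynomial time. Theorems 2 and 3 differ by a subpolynomial factor. For an unknown error law, Theorem 1(i) gives a polynomial worst-case rate that does not match the lower bound. Finally, the selection threshold in Theorem 1(ii) is sufficient, but we have not shown it to be necessary.
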